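# Exact worst-case training errors and optimal input weights for Echo State Networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Echo State Networks, least squares, perturbation theory

This article determines how far noise on the reservoir states can move the trained output weights of an Echo State Network. Strauß, Wustlich and Labahn estimated this effect to first order. We find the exact worst case for every state matrix and every noise level. It depends on the matrix only through its condition number and is given by a semidefinite program in five variables. This yields the best possible form of the least squares bounds of Wedin and van der Sluis. For a fixed target, we also obtain the exact backward error and condition number in the spectral norm. Finally, we construct input weights which make a chain of neurons optimal for correlated inputs.

## 1. Introduction

An *Echo State Network* (ESN, Jaeger (2001)) is trained by a linear regression on the states of a fixed reservoir. If these states are noisy, so are the output weights. Strauß et al. (2012, Theorem 4) approximate the resulting error to first order. They deduce an approximate upper bound which grows with the condition number of the state matrix. For independent inputs, they minimize this condition number by a delay line, the *ChainOfNeurons*.

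This leaves three questions open. How large is the error if the noise is not infinitesimal? Does a smaller condition number reduce the error itself, or only the bound? Which reservoir should be used if the inputs are correlated?

The classical finite bounds of Wedin (1973) and van der Sluis (1975) are not sharp, so they do not settle the first two questions. We compute the worst-case error itself. It does not depend on the intermediate singular values, the number of neurons or the training size. It increases strictly with the condition number until it becomes infinite. Reservoir design for this criterion therefore reduces exactly to minimizing the condition number.

Section 2 fixes the notation. Section 3 constructs input weights for correlated inputs and reviews earlier work. Section 4 contains the main result, Theorem 3, followed by the formulas for a fixed target and the optimality of the construction. Section 5 gives examples.

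## 2. Echo State Networks

We consider one input, one output and no feedback. The states $x(n)\in\mathbb R^N$ satisfy

$$x(n)=f\big(Wx(n-1)+w^{in}u(n)\big).$$

The rows of $S\in\mathbb R^{\theta\times N}$ are $\theta$ consecutive states, and $t\in\mathbb R^\theta$ contains the targets. Throughout, $N\ge3$ and $\theta\ge N+2$. The output weights, the residual and the error caused by a disturbance $\Delta S$ are

$$w=S^+t,\qquad r=t-Sw,\qquad \Delta w=(S+\Delta S)^+t-w .$$

Norms are Euclidean or spectral. We write $\sigma_{\min}(S)$ for the $N$th singular value and $\operatorname{cond}(S)=\|S\|/\sigma_{\min}(S)\in[1,\infty]$.

If $S$ has rank $N$, the approximation of Strauß et al. (2012) reads

$$\Delta w\approx\Delta_1w:=(S^TS)^{-1}\big(\Delta S^Tr-S^T\Delta S\,w\big). \tag{1}$$

For $w\neq0$ it gives $\|\Delta_1w\|/\|w\|\le\eta(1+\tau)$, where

$$\eta=\frac{\|\Delta S\|}{\sigma_{\min}(S)},\qquad \tau=\frac{\|r\|}{\sigma_{\min}(S)\,\|w\|}. \tag{2}$$

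A reservoir is chosen before its task is known. We therefore rate it on all targets which it can fit with a given accuracy.

**Definition 1.** Fix a noise level $\delta\in(0,1)$ and a residual level $\beta>0$. The *worst-case error* of $S\ne0$ is

$$\mathcal E(S):=\sup\left\{\frac{\|\Delta w\|}{\|w\|}\;:\;\|\Delta S\|\le\delta\|S\|,\ \ w\ne0,\ \ \|r\|\le\beta\|S\|\|w\|\right\},$$

where the supremum runs over $\Delta S$ and $t$.

## 3. Construction

### 3.1. Input weights for correlated inputs

Let the input be stationary and ergodic, with mean zero and finite positive variance. Let $T$ be the covariance matrix of $N$ consecutive inputs, and put

$$M=(w^{in}\,|\,Ww^{in}\,|\dots|\,W^{N-1}w^{in}),\qquad C=MTM^T .$$

We call a reservoir *admissible* if $f=\mathrm{id}$, $\|W\|\le1$, $W^N=0$ and $C$ is invertible. The norm condition means that the reservoir does not amplify disturbances of its state. The condition $W^N=0$ expresses the assumption of Strauß et al. (2012) that only the last $N$ inputs matter.

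For such a reservoir, $x(n)=M(u(n),\dots,u(n-N+1))^T$. By the ergodic theorem, $S^TS/\theta\to C$ almost surely as $\theta\to\infty$. Hence

$$\operatorname{cond}(S)\to\kappa(W,w^{in}):=\operatorname{cond}(C)^{1/2}. \tag{3}$$

Let $\mathcal H_n$ be the closed linear span of $\{u(i):i\le n\}$ in $L^2$. Let $\omega$ be the supremum of the correlations between an element of $\mathcal H_0$ and a linear combination of $u(1),u(2),\dots$.

Assume $\omega<1$. Then $u(n)$ has a nonzero component orthogonal to $\mathcal H_{n-1}$, and we denote its normalization by $\xi(n)$. Let $J$ be the $N\times N$ matrix with ones directly below the diagonal and zeros elsewhere. Put

$$\psi_j=\mathbb E[u(n)\xi(n-j)],\qquad \Psi=\sum_{j=0}^{N-1}\psi_jJ^j .$$

Since $\psi_0>0$, the matrix $\Psi$ is invertible.

**Algorithm (chain for correlated inputs):**

1. Compute $\psi_0,\dots,\psi_{N-1}$.
2. Set $W:=J$, the ChainOfNeurons with unit weights.
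3. Set $w^{in}:=\Psi^{-1}e_1$.

Suppose that $u(n)=a_1u(n-1)+\dots+a_pu(n-p)+\text{white noise}$ is a stable autoregression with $p<N$. Then $w^{in}$ is a multiple of $(1,-a_1,\dots,-a_p,0,\dots,0)^T$.

**Lemma 2.** This reservoir is admissible, and $\kappa(J,\Psi^{-1}e_1)\le(1-\omega^2)^{-1/2}$ for every $N$.

*Proof.* For $c\in\mathbb R^N$ let $X_c=\sum_{i=1}^Nc_iu(i)$, so that $\|X_c\|_{L^2}^2=c^TTc$. The variables $\xi(1),\dots,\xi(N)$ form an orthonormal basis of $\mathcal H_N\ominus\mathcal H_0$. The coefficients of $X_c$ along them form the vector $\Psi^Tc$. The projection of $X_c$ onto $\mathcal H_0$ has norm at most $\omega\|X_c\|_{L^2}$. Hence

$$(1-\omega^2)T\preceq\Psi\Psi^T\preceq T.$$

Since $\Psi^{-1}$ commutes with $J$, we have $M=\Psi^{-1}$. Thus $I\preceq C\preceq(1-\omega^2)^{-1}I$. $\square$

### 3.2. Related publications

The quantity $\omega$ is the cosine of the angle between past and future studied by Helson and Szegő (1960). Triangular factors like $\Psi$ are known as preconditioners for Toeplitz matrices (Ku and Kuo (1992)). Our contribution to the design problem is their optimality among admissible reservoirs.

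First order analysis of least squares goes back to Golub and Wilkinson (1966). For $\eta<1$, the finite bounds on $\|\Delta w\|/\|w\|$ of Wedin (1973) and van der Sluis (1975) are, respectively,

$$\frac{\eta(1+\tau)}{1-\eta}\qquad\text{and}\qquad\frac{\eta(1+\eta+\tau)}{1-\eta^2}. \tag{4}$$

Van der Sluis argues geometrically and also gives lower estimates. His work is the closest predecessor of Theorem 3 that we know.

For a fixed target, Waldén et al. (1995) found the smallest disturbance which explains a given weight vector, measured in the Frobenius norm. See Hallman (2026) for recent work on that quantity. In the spectral norm they obtained bounds, and the exact value under additional conditions. We use their parametrization of the residual by its direction.

The spectral condition number of $w$ lies between bounds of Björck and Malyshev which differ by a factor of at most $\sqrt2$. Grcar (2010) reviews these bounds and expresses the condition number as the maximum of a nuclear norm over a sphere. We start from his expression and reduce it to a convex problem in one variable.

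El Ghaoui and Lebret (1997) applied semidefinite programming to least squares with uncertain data. They study the worst residual of given weights, whereas we study the displacement of the trained weights.

## 4. Estimation of errors

Theorems 3 and 5 concern arbitrary state matrices, so they hold for every input and every activation function. All proofs for this section are in the appendix.

For $0<\eta<1$ and $\tau\ge0$, put $k=1-\eta^2$ and

$$U(\eta,\tau)=\frac\eta k\max_{0\le\varphi\le\pi/2}\Big[\cos\varphi+\sqrt{\eta^2+\tau^2+2\eta\tau\sin\varphi}\Big], \tag{5}$$

$$L(\eta,\tau)=\frac\eta k\max\Big\{\eta+\sqrt{1+\tau^2},\ \max_\zeta\Big[\sqrt{1+\eta^2\zeta}+\sqrt{\eta^2+k\tau^2-(1-2\eta^2)\zeta}\Big]\Big\}. \tag{6}$$

The inner maximum in (6) runs over $\zeta\ge0$ with $\zeta(1+\eta^2\zeta)\le k\tau^2$.

**Theorem 3 (Exact worst-case error).** There is a function $F$, depending only on $\delta$ and $\beta$, such that

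$$\mathcal E(S)=F(\operatorname{cond}(S))\qquad\text{for every }S\ne0 .$$

(a) $F(\kappa)=\infty$ for $\kappa\ge1/\delta$. On $[1,1/\delta)$, the function $F$ is finite, continuous and strictly increasing.

(b) For $\kappa<1/\delta$, $F(\kappa)^2$ is the minimum of $\alpha_1+\alpha_2\beta^2$ over all $\alpha_1,\alpha_2,\lambda,\mu\ge0$ and $\nu\in\mathbb R$ for which the following three quadratic forms in real variables $d,q,w,r$ are positive semidefinite:

$$\begin{aligned}&\alpha_1w^2-d^2+\lambda\big[(q+sd)^2-\delta^2(w+d)^2\big]+\mu(s^2-\delta^2)q^2+\nu q(q-sw),\quad s=\tfrac1\kappa,\ 1,\\&\alpha_2r^2+\lambda(r-q)^2-\mu\delta^2q^2+\nu q(q-r).\end{aligned} \tag{7}$$

(c) For $\kappa<1/\delta$,

$$L(\delta\kappa,\beta\kappa)\le F(\kappa)\le U(\delta\kappa,\beta\kappa).$$

Neither bound can be improved at any $\eta\in(0,1)$, $\tau>0$. With $\delta=\eta/\kappa$ and $\beta=\tau/\kappa$, the value $F(\kappa)$ equals $L(\eta,\tau)$ for $\kappa=1$ and tends to $U(\eta,\tau)$ as $\kappa\to\infty$.

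For $\tau>0$, the maximum in (5) is less than $1+\eta+\tau$. So $U$ is strictly below both bounds in (4). Moreover, for fixed $\tau>0$, both $L$ and $U$ equal $\eta(1+\tau)+O(\eta^3)$. The second order terms in (4) thus do not occur in the true error.

**Remark 4.** Theorem 4 of Strauß et al. (2012) is also stated for $\operatorname{rank}(S)<N$, but it fails in that case. Take $S=\operatorname{diag}(1,1,0)$ and $\Delta S=\operatorname{diag}(0,0,\varepsilon)$, each with two zero rows appended, and $t=e_1+e_3$. Every term of their formula (20) vanishes, while $\Delta w=e_3/\varepsilon$. By Theorem 3(a), every rank deficient $S\neq0$ has infinite worst-case error.

The next theorem treats a single target.

**Theorem 5 (Fixed target).**

(a) Let $\operatorname{rank}(S)=N$, $w\ne0$ and $0<\eta<1$, with $\eta,\tau$ as in (2). Then

$$\frac{\|\Delta w\|}{\|w\|}\le U(\eta,\tau),\qquad\frac{\|\Delta w-\Delta_1w\|}{\|w\|}\le\eta\,U(\eta,\tau)+\eta^2\sqrt{1+\tau^2}.$$

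(b) Let $S$ have any rank. For $y\ne0$, put $s=t-Sy$ and

$$Q=\big(\|s\|^2I-ss^T+Syy^TS^T\big)/\|y\|^2 .$$

The least value of $\|\Delta S\|^2$ for which $y$ is a least squares solution for the data $(S+\Delta S,t)$ is

$$\max_{0\le\alpha\le1}\lambda_{\min}\big(\alpha Q+(1-\alpha)SS^T\big). \tag{8}$$

(c) Let $\operatorname{rank}(S)=N$ and $w,r\ne0$. Put $\Lambda=S^TS$ and $P_w=I-ww^T/\|w\|^2$. The condition number $\chi=\lim_{\varepsilon\downarrow0}\max_{\|\Delta S\|\le\varepsilon}\|\Delta w\|/\varepsilon$ satisfies

$$\chi^2=\min_{\gamma>0}\lambda_{\max}\Big((1+\gamma^{-1})\|w\|^2\Lambda^{-1}+\|r\|^2\Lambda^{-1}(I+\gamma P_w)\Lambda^{-1}\Big). \tag{9}$$

Part (a) supplies a remainder for (1) which is valid up to the noise level at which the rank can drop. Part (b) describes all nonzero least squares solutions which noise of size at most $\varepsilon$ can produce: they are the $y$ for which (8) is at most $\varepsilon^2$.

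We now return to the inputs of section 3.1. Let $\omega_N$ be the largest correlation between a linear combination of $u(1),\dots,u(j)$ and one of $u(j+1),\dots,u(N)$, over $1\le j<N$.

**Theorem 6 (Optimal reservoirs).** Every admissible reservoir satisfies

$$\kappa(W,w^{in})\ge(1-\omega_N^2)^{-1/2},\qquad\lim_{\theta\to\infty}\mathcal E(S)=F\big(\kappa(W,w^{in})\big)\quad\text{almost surely}.$$

As $N\to\infty$, the infimum of this limiting error over admissible reservoirs tends to $F\big((1-\omega^2)^{-1/2}\big)$. If $\omega<1$, the error of the chain of section 3.1 has the same limit. For a stable autoregression of order $p$ and every $N\ge2p$, this chain is exactly optimal, simultaneously for all $\delta$ and $\beta$.

Independent inputs are the case $p=0$, where the construction returns the ChainOfNeurons with input to the first neuron only.

## 5. Examples

The following numbers are evaluations of the formulas above.

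### 5.1. Size of the error

| $\eta$ | first order | $L$ | $U$ | van der Sluis | Wedin |
|---|---|---|---|---|---|
| 0.1 | 0.200 | 0.202 | 0.203 | 0.212 | 0.222 |
| 0.5 | 1.000 | 1.333 | 1.468 | 1.667 | 2.000 |
| 0.9 | 1.800 | 10.96 | 11.90 | 13.74 | 18.00 |

Table 1: Relative errors for $\tau=1$. The worst-case error of every $S$ with $\delta\operatorname{cond}(S)=\eta$ and $\beta\operatorname{cond}(S)=1$ lies between $L$ and $U$.

### 5.2. Autoregressive input

Let $u(n)=0.9\,u(n-1)+\text{white noise}$ and $\delta=\beta=0.1$. For the chain with $w^{in}=e_1$ we have $C=T$. As $N$ grows, the extreme eigenvalues of $T$ tend to the extreme values of the spectral density, so $\kappa\to1.9/0.1=19$. The limiting worst-case error is therefore infinite for large $N$.

With $w^{in}=e_1-0.9\,e_2$, we have $\kappa=0.19^{-1/2}\approx2.29$ for every $N$. The error then lies between $0.319$ and $0.324$, and no admissible reservoir does better.

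## 6. Conclusions and outlook

The first order analysis of noisy ESN training can be replaced by exact statements:

- The worst-case error is a computable increasing function of the condition number alone.
- The function $U$ is the smallest error bound in terms of $\eta$ and $\tau$.
- For a fixed target, the spectral backward error and condition number each reduce to an eigenvalue optimization in one variable.
- With suitable input weights, the chain is asymptotically optimal for correlated inputs with $\omega<1$. It is exactly optimal for stable autoregressions of order at most $N/2$.

Two questions remain open.

**Single targets.** Theorem 5(b) describes the set of disturbed weights for one target, but we have no formula for its farthest point from $w$ at finite noise.

**Other reservoirs.** Theorem 3 applies to nonlinear reservoirs and to those with unlimited memory. Theorem 6 does not, and we have not determined the best condition numbers in these classes.

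## A. Appendix

We write $E=\Delta S$, $B=S+E$ and $\Lambda=S^TS$. Besides standard convex analysis, we use two published results.

- **Parrott (1978).** For given blocks $A_{11},A_{12},A_{21}$, the minimum over $A_{22}$ of the norm of the block matrix $(A_{ij})$ is the larger of the norms of its first block row and its first block column. For real data a real minimizer exists, by taking real parts.
- **Brickman (1961).** For real symmetric matrices $A_1,A_2$ of order at least 3, the set $\{(v^TA_1v,v^TA_2v):\|v\|=1\}$ is convex.

**Lemma 7.** A vector $y$ is a least squares solution for $(S+E,t)$ with some $\|E\|\le\varepsilon$ if and only if there is a $q\in\mathbb R^\theta$ with

$$\|t-q-Sy\|\le\varepsilon\|y\|,\qquad\|S^Tq\|\le\varepsilon\|q\|,\qquad q^T(q-t)=0. \tag{10}$$

*Proof.* The normal equations say that $q=t-By$ satisfies $B^Tq=0$. This means

$$Ey=t-q-Sy,\qquad E^Tq=-S^Tq,$$

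which implies (10).

Conversely, assume (10) with $y,q\ne0$. In orthonormal bases beginning with $y/\|y\|$ and $q/\|q\|$, the two equations prescribe the first column and the first row of $E$. These agree in their common entry by the third condition, and both have norm at most $\varepsilon$. Parrott's theorem supplies the remaining block. If $y=0$ or $q=0$, the corresponding equation holds trivially by (10), and a matrix of rank at most one solves the other. $\square$

For $0<\varepsilon<\sigma_{\min}(S)$ and $t=Sw+r$, the error is $d=B^+(r-Ew)$. Define

$$R(S;\varepsilon,\rho)=\max\big\{\|d\|:\|E\|\le\varepsilon,\ \|w\|\le1,\ S^Tr=0,\ \|r\|\le\rho\big\}.$$

By convexity in $(w,r)$, the maximum is attained with $\|w\|=1$ and $\|r\|=\rho$. Hence $\mathcal E(S)=R(S;\delta\|S\|,\beta\|S\|)$ if $\delta\operatorname{cond}(S)<1$. The function $R$ is nondecreasing in $\varepsilon$ and $\rho$, and

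$$R(cS;\varepsilon,\rho)=R(S;\varepsilon/c,\rho/c). \tag{11}$$

By Lemma 7, $R$ is also the maximum of $\|d\|$ over all $(d,q,w,r)$, with $w,r$ as above, which satisfy

$$\begin{aligned}g_1&:=\|r-q-Sd\|^2-\varepsilon^2\|w+d\|^2\le0,\\g_2&:=\|S^Tq\|^2-\varepsilon^2\|q\|^2\le0,\\g_3&:=q^T(q-Sw-r)=0.\end{aligned} \tag{12}$$

The next two lemmas show that only the extreme singular values matter.

**Lemma 8.** Let $\Lambda,\Lambda'$ be positive definite matrices of orders at least 2. Let $a$ and $b$ be the smallest and largest eigenvalues of $\Lambda'$, and let the spectrum of $\Lambda$ lie in $[a,b]$. For all vectors $d,v$ there are $c\ge1$ and vectors $d',v'$ with the same Gram matrix as $d,v$ such that

$$d'^T(c\Lambda')d'\le d^T\Lambda d,\qquad v'^T(c\Lambda')^{-1}v'\le v^T\Lambda^{-1}v .$$

*Proof.* By scaling, it suffices to treat unit vectors with $d^Tv\ge0$. Compress $\Lambda$ to a plane containing them. This keeps the spectrum in $[a,b]$ and preserves $d^T\Lambda d$. It does not increase $v^T\Lambda^{-1}v=\max_z(2v^Tz-z^T\Lambda z)$.

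We may therefore assume that $d=(1,0)^T$, that $v=(\cos\varphi,\sin\varphi)^T$ with $0\le\varphi\le\pi/2$, and that

$$\Lambda=c_0H,\qquad H=\begin{pmatrix}h&m\\m&*\end{pmatrix},\qquad\lambda_{\min}(H)=a,\qquad c_0\ge1 .$$

The spectrum of $H$ lies in $[a,b]$, so $\det H\le ab$. The first entry of $(H-aI)(bI-H)\succeq0$ gives $|m|\le\ell(h)$, where $\ell(s)=\sqrt{(s-a)(b-s)}$. Direct calculation shows

$$h\;v^TH^{-1}v=\cos^2\varphi+\frac{(h\sin\varphi-m\cos\varphi)^2}{\det H}. \tag{13}$$

For $s\in[a,h]$, the matrix

$$H_s=\begin{pmatrix}s&\ell(s)\\\ell(s)&a+b-s\end{pmatrix}$$

has eigenvalues $a$ and $b$. The continuous function $j(s)=s\sin\varphi-\ell(s)\cos\varphi$ satisfies $j(a)\ge0$. If it has a zero in $[a,h]$, let $s$ be such a zero. Otherwise let $s=h$, in which case $0<j(h)\le h\sin\varphi-m\cos\varphi$. In both cases, (13) applied to $H_s$ and to $H$ yields

$$s\,v^TH_s^{-1}v\le h\,v^TH^{-1}v.$$

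With $c=c_0h/s\ge1$, we obtain $d^T(cH_s)d=d^T\Lambda d$ and $v^T(cH_s)^{-1}v\le v^T\Lambda^{-1}v$. Finally, $H_s$ is orthogonally similar to the restriction of $\Lambda'$ to an invariant plane. Transfer $d,v$ to that plane. $\square$

**Lemma 9.** Let $S,S'$ be state matrices, possibly of different sizes. If $\varepsilon<\sigma_{\min}(S')\le\sigma_{\min}(S)$ and $\|S\|\le\|S'\|$, then $R(S;\varepsilon,\rho)\le R(S';\varepsilon,\rho)$.

*Proof.* Take a maximizer $(d,q,w,r)$ of (12) for $S$ and put $v=S^Tq$. Since $S^Tr=0$,

$$\begin{aligned}g_1&=\|r-q\|^2+2v^Td+d^T\Lambda d-\varepsilon^2\|w+d\|^2,\\g_2&=\|v\|^2-\varepsilon^2\|q\|^2,\\g_3&=\|q\|^2-v^Tw-q^Tr .\end{aligned}$$

Apply Lemma 8 with $\Lambda'=S'^TS'$, and put $S''=\sqrt c\,S'$. As $S'$ has at least three columns, there is a $w'$ such that $(d',v',w')$ and $(d,v,w)$ have the same Gram matrix.

Split $q=q_1+q_2$, with $q_1$ in the range of $S$ and $q_2$ orthogonal to it. The vector $q_1'=S''(c\Lambda')^{-1}v'$ satisfies $S''^Tq_1'=v'$ and

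$$\|q_1'\|^2=v'^T(c\Lambda')^{-1}v'\le v^T\Lambda^{-1}v=\|q_1\|^2 .$$

The orthogonal complement of the range of $S''$ has dimension at least two. Since $\|q\|^2-\|q_1'\|^2\ge\|q_2\|^2$, it contains vectors $r',q_2'$ with

$$\|r'\|=\|r\|,\qquad r'^Tq_2'=r^Tq_2,\qquad\|q_2'\|^2=\|q\|^2-\|q_1'\|^2 .$$

Passing to $S''$ and $(d',q_1'+q_2',w',r')$ preserves $\|d\|$, $\|w\|$, $\|r\|$, $g_2$ and $g_3$, and does not increase $g_1$. Hence $R(S;\varepsilon,\rho)\le R(S'';\varepsilon,\rho)$. By (11) and $c\ge1$, this is at most $R(S';\varepsilon,\rho)$. $\square$

For the two explicit bounds we use inversion in the unit sphere. If $\|a\|>\eta$, $p\ne0$ and $z=p/\|p\|^2$, then expansion gives

$$\big\|(\|a\|^2-\eta^2)z-a\big\|^2-\eta^2=\frac{\|a\|^2-\eta^2}{\|p\|^2}\big(\|p-a\|^2-\eta^2\big). \tag{14}$$

**Lemma 10.** If $\sigma_{\min}(S)=1$, then $R(S;\eta,\tau)\le U(\eta,\tau)$. If $S_K$ is $\operatorname{diag}(1,K,K)$ with two zero rows appended and $\tau>0$, then $R(S_K;\eta,\tau)\to U(\eta,\tau)$ as $K\to\infty$.

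*Proof.* Let $d\ne0$. Put $v=d/\|d\|$, $a=Sv$, $p=Bv$ and $z=p/\|p\|^2$. Write $-Ew=\eta n$ with $\|n\|\le1$. Multiplying $B^TBd=B^T(r+\eta n)$ by $v^T$ gives $\|d\|=z^T(r+\eta n)$. Since $\|p-a\|\le\eta$ and $a\perp r$, equation (14) yields

$$\|d\|\le\frac{\eta\,a^Tn+\eta\|r+\eta n\|}{\|a\|^2-\eta^2}.$$

Define $\varphi\in[0,\pi/2]$ by $\|a\|\cos\varphi=|a^Tn|$. Bessel's inequality gives $r^Tn\le\tau\sin\varphi$. Both $s/(s^2-\eta^2)$ and $1/(s^2-\eta^2)$ decrease for $s\ge1$, and $\|a\|\ge1$. Thus $\|d\|\le U(\eta,\tau)$.

For the limit, let $f_1,\dots,f_5$ be the standard basis of $\mathbb R^5$, and let $\varphi$ attain the maximum in (5). Put

$$r=\tau f_4,\quad n=\cos\varphi\,f_1+\sin\varphi\,f_4,\quad h=r+\eta n,\quad z=\frac{f_1+\eta h/\|h\|}{k},\quad p=\frac z{\|z\|^2}.$$

By (14), $\|p-f_1\|=\eta$. Choose an isometry $O$ from $\operatorname{span}(e_1,e_2)$ onto $\operatorname{span}(f_1,f_4)$ with $\eta Oe_1=p-f_1$. Let $E=\eta O$ on that plane, $Ee_3=0$ and $w=-O^{-1}n$. Then $d=B^+h$.

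Dividing the last two columns of $B$ by $K$ does not change the first entry of $d$. The rescaled matrix tends to $(p\,|\,f_2\,|\,f_3)$, whose columns are orthogonal and nonzero. So this entry tends to $z^Th=U(\eta,\tau)$. $\square$

**Lemma 11.** If $S^TS=I$, then $R(S;\eta,\tau)=L(\eta,\tau)$.

*Proof.* Identify the range of $S$ with $\mathbb R^N$ and split $q=q_1+q_2$ as before. We may take $\|w\|=1$ and $\|r\|=\tau$. Put $m=\|q_1\|^2$, $h=w^Tq_1$ and $\zeta=-g_2/(k\eta^2)$. The conditions $g_2\le0$ and $g_3=0$ become

$$\zeta\ge0,\qquad m=\eta^2\big(\|q_2\|^2/k-\zeta\big),\qquad h=m+\|q_2\|^2-r^Tq_2. \tag{15}$$

Conversely, a pair $(q_2,\zeta)$ with $\zeta\ge0$ arises from such a $q$ exactly when the numbers defined by (15) satisfy $h^2\le m$.

Completing the square turns $g_1\le0$ into $\|kd+q_1-\eta^2w\|^2\le Y$, where

$$X=\|q_1-\eta^2w\|^2,\qquad Y=X-k\big(m+\|r-q_2\|^2-\eta^2\big).$$

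For given $q$ with $Y\ge0$, the largest value of $k\|d\|$ is therefore $\sqrt X+\sqrt Y$. Substituting (15) and writing $D=\|q_2-kr\|^2/k$, we get

$$X=\eta^2\big[\eta^2+k\tau^2-(1-2\eta^2)\zeta-D\big],\qquad Y=\eta^2(1+\eta^2\zeta)-D. \tag{16}$$

If $q_2=kr$, then $m=\eta^2(k\tau^2-\zeta)$ and $h=-\eta^2\zeta$. The condition $h^2\le m$ becomes $\zeta(1+\eta^2\zeta)\le k\tau^2$. These pairs thus attain exactly the second entry in (6).

The first entry is attained as well. Take $z=(Sw+\eta t/\|t\|)/k$, $p=z/\|z\|^2$ and $E=(p-Sw)w^T$. By (14), $\|E\|=\eta$. Since $B^TBw=\|p\|^2w$, the normal equations give

$$w^Td=z^Tt-1=\frac\eta k\big(\eta+\sqrt{1+\tau^2}\big).$$

Hence $R\ge L$.

For the reverse inequality, consider a maximizer. If $h^2<m$, then $q_2=kr$. Otherwise a small move of $q_2$ towards $kr$, with $\zeta$ fixed, would remain feasible and increase both $X$ and $Y$ by (16). So $\|d\|\le L$ in this case.

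If $h^2=m$, then $q_1$ is parallel to $w$, and the maximizing $d$ can be chosen parallel to $w$. Write $w+d=y_0w$ and take $E$ from Lemma 7. The normal equations give $y_0=z^Tt$ with $z=Bw/\|Bw\|^2$. By (14), $\|kz-Sw\|\le\eta$, so $|ky_0-1|\le\eta\|t\|$. Thus $k\|d\|\le\eta^2+\eta\sqrt{1+\tau^2}$, and again $\|d\|\le L$. $\square$

**Proof of Theorem 3.** We may scale $S$ so that $\|S\|=1$. Let $\kappa=\operatorname{cond}(S)$.

Suppose first that $\kappa\ge1/\delta$. Let $v,w$ be orthonormal right singular vectors for $\sigma_{\min}(S)\le\delta$ and for $1$, respectively. Take $r$ with $S^Tr=0$ and $\|r\|=\beta$, and put $t=Sw+r$. For $0<s<1$, set

$$p=s^2Sv+s\delta r/\beta,\qquad E=(p-Sv)v^T .$$

Then $\|E\|^2\le\delta^2\big((1-s^2)^2+s^2\big)\le\delta^2$ and $B^TBv=\|p\|^2v$. The normal equations give

$$v^T\Delta w=\frac{p^Tt}{\|p\|^2}\ge\frac{\beta}{2s\delta}.$$

Letting $s\to0$ shows $\mathcal E(S)=\infty$.

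For $\kappa<1/\delta$, we have $\mathcal E(S)=R(S;\delta,\beta)$. Lemma 9, applied in both directions, shows that this value depends on $S$ only through $\kappa$. This defines $F$.

(a) Take $S=\operatorname{diag}(1,1,1/\kappa)$ with two zero rows appended. Then $F(\kappa)$ is the maximum of a jointly continuous function over a fixed compact set. So $F$ is finite and continuous on $[1,1/\delta)$.

Next, $R$ is strictly increasing in $\varepsilon$. At a maximizer with $\|w\|=1$, put $y=B^+t$ and $q=t-By$. The derivative of $y$ with respect to $B$ in direction $G$ is $(B^TB)^{-1}(G^Tq-B^TGy)$. It takes any prescribed value $h$: use $G=-Bhy^T/\|y\|^2$ if $y\ne0$, and $G=qh^TB^TB/\|q\|^2$ if $y=0$, where $q=t\ne0$. Hence an arbitrarily small change of $E$ increases $\|y-w\|$.

Now let $\kappa<\kappa'<1/\delta$ and $c=\kappa/\kappa'$. The singular values of $cS$ lie in $[1/\kappa',1]$. By Lemma 9 and (11),

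$$F(\kappa')\ge R(cS;\delta,\beta)=R(S;\delta/c,\beta/c)>F(\kappa).$$

(b) We may compute $F(\kappa)$ with the $8\times6$ diagonal matrix whose singular values are $1/\kappa$ and $1$, each taken three times. Split the coordinates in (12) into these two groups and the two remaining rows.

The quantities $\|d\|^2,\|w\|^2,\|r\|^2,g_1,g_2,g_3$ are linear functions of three Gram matrices: those of $(d,q,w)$ in each group, and that of $(q,r)$ in the remaining rows. These range independently over all positive semidefinite matrices of orders $3$, $3$ and $2$. Maximizing $\|d\|^2$ is therefore exactly a semidefinite program. Its Lagrangian is

$$\|d\|^2-\alpha_1(\|w\|^2-1)-\alpha_2(\|r\|^2-\beta^2)-\lambda g_1-\mu g_2-\nu g_3 .$$

The supremum of the Lagrangian is $\alpha_1+\alpha_2\beta^2$ if the forms (7) are positive semidefinite, and infinite otherwise.

It remains to check Slater's condition. The choice $d=0$, $q=r$, $0<\|w\|<1$, $0<\|r\|<\beta$ satisfies $g_3=0$ and all inequalities strictly. The linear function $g_3$ takes both signs, as $q=t/2$ and $q=2t$ show. By density and convexity, it vanishes at some triple of positive definite Gram matrices. Adding a small multiple of this triple gives a strictly feasible point. Hence the dual minimum is attained and equals $F(\kappa)^2$.

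(c) By (11), $F(\kappa)=R(\kappa S;\delta\kappa,\beta\kappa)$, and $\sigma_{\min}(\kappa S)=1$. Lemma 10 gives the upper bound and the limit as $\kappa\to\infty$. Lemmas 9 and 11 give the lower bound and equality for $\kappa=1$. $\square$

**Proof of Theorem 5.** (a) Scale so that $\sigma_{\min}(S)=\|w\|=1$. The first inequality is Lemma 10.

Put $d=\Delta w$ and $q=t-B(w+d)$. From $S^Tq=-E^Tq$ we get $\Lambda d=E^Tq-S^TE(w+d)$. Hence

$$d-\Delta_1w=\Lambda^{-1}E^T(q-r)-S^+Ed .$$

Let $P$ be the orthogonal projector onto the range of $B$. Then $q-r=-Pr-(I-P)Ew$. For every $v\ne0$ we have $\|Bv-Sv\|\le\eta\|Sv\|$, so the sine of the angle between $Bv$ and $Sv$ is at most $\eta$. Since $r\perp Sv$, this gives $\|Pr\|\le\eta\tau$. Thus $\|q-r\|\le\eta\sqrt{1+\tau^2}$, and the second inequality follows.

(b) We minimize $\varepsilon^2$ over the vectors $q$ in (10). The choice $q=0$ gives $\|s\|^2/\|y\|^2$. The nonzero solutions of $q^T(q-t)=0$ are $q=(v^Tt)v$ with $\|v\|=1$ and $v^Tt\ne0$. For every unit vector $v$,

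$$\|s-(v^Tt)v\|^2=\|s\|^2-(v^Ts)^2+(v^TSy)^2=\|y\|^2\,v^TQv .$$

So such a $q$ gives the value $m(v)=\max\{v^TQv,\ v^TSS^Tv\}$.

If $v^Tt=0$, then $m(v)\ge\|s\|^2/\|y\|^2$. Admitting these $v$ therefore does not lower the minimum. Since $\theta>N$, there is a unit vector with $S^Tv=0$, and it satisfies $m(v)\le\|s\|^2/\|y\|^2$. The required value is thus

$$\min_{\|v\|=1}m(v)=\min_{\|v\|=1}\ \max_{0\le\alpha\le1}v^T\big(\alpha Q+(1-\alpha)SS^T\big)v .$$

The joint range of the two forms is compact, and it is convex by Brickman's theorem. The minimax theorem now gives (8).

(c) By (a), $\chi=\max_{\|E\|\le1}\|\Delta_1w\|$. For a unit vector $c$ and $v=\Lambda^{-1}c$,

$$c^T\Delta_1w=\operatorname{tr}\big(E^T(rv^T-Svw^T)\big).$$

The maximum over $E$ is the nuclear norm of $rv^T-Svw^T$, as in Grcar (2010). Since $r\perp Sv$, this matrix has the same nonzero singular values as the matrix with rows $\|r\|v^T$ and $\|Sv\|w^T$. Its squared nuclear norm is therefore

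$$c^TA_0c+2\sqrt{c^TA_1c\cdot c^TA_2c}, \tag{17}$$

where $A_1=\|r\|^2\Lambda^{-1}P_w\Lambda^{-1}$, $A_2=\|w\|^2\Lambda^{-1}$ and $A_0=\|r\|^2\Lambda^{-2}+A_2$. By the inequality of arithmetic and geometric means,

$$\chi^2\le\phi(\gamma):=\lambda_{\max}(A_0+\gamma A_1+\gamma^{-1}A_2)\qquad\text{for all }\gamma>0.$$

The convex function $\phi$ tends to infinity at both ends of $(0,\infty)$, so it has a minimizer $\gamma$. Its right and left derivatives there are the maximum and the minimum of $c^T(A_1-\gamma^{-2}A_2)c$ over the unit vectors of the top eigenspace. The former is nonnegative and the latter nonpositive. Some unit vector of this eigenspace therefore satisfies $\gamma\,c^TA_1c=\gamma^{-1}c^TA_2c$. For this vector, (17) equals $\phi(\gamma)$, which proves (9). $\square$

**Proof of Theorem 6.** Take an admissible reservoir and write $\kappa=\kappa(W,w^{in})$. The matrix $M$ is invertible, and $W^N=0$ gives $WM=MJ$. Put $|c|=\|M^{-T}c\|$. Then $|J^Tc|=\|W^TM^{-T}c\|\le|c|$. With $X_c$ as in Lemma 2,

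$$\lambda_{\min}(C)\,|c|^2\le\|X_c\|_{L^2}^2\le\lambda_{\max}(C)\,|c|^2 .$$

Since $(J^T)^jc=(c_{j+1},\dots,c_N,0,\dots,0)^T$, stationarity yields

$$\Big\|\sum_{i>j}c_iu(i)\Big\|_{L^2}=\|X_{(J^T)^jc}\|_{L^2}\le\kappa\,\|X_c\|_{L^2}.$$

Choose $j$ and unit vectors $Z\in\operatorname{span}(u(1),\dots,u(j))$ and $Y\in\operatorname{span}(u(j+1),\dots,u(N))$ with correlation $\omega_N$. For $X_c=Y-\omega_NZ$, the inequality reads $1\le\kappa\sqrt{1-\omega_N^2}$. This is the lower bound.

By Theorem 3(c), $F(\kappa)\to\infty$ as $\kappa\uparrow1/\delta$. So $F$ is continuous and nondecreasing as a map from $[1,\infty]$ to $(0,\infty]$. The almost sure limit now follows from (3).

Finite linear combinations are dense in $\mathcal H_0$, so stationarity gives $\omega_N\uparrow\omega$. The lower bound, together with Lemma 2 if $\omega<1$, proves the statements for $N\to\infty$.

Finally, let $u$ be a stable autoregression of order $p$, and let $\mathcal F$ be the closed span of $u(1),u(2),\dots$. The projection of any $Y\in\mathcal F$ onto $\mathcal H_0$ lies in $\operatorname{span}(u(1-p),\dots,u(0))$. The reversed process has the same covariances. Hence the projection of any $Z\in\mathcal H_0$ onto $\mathcal F$ lies in $\operatorname{span}(u(1),\dots,u(p))$.

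Given a positively correlated pair $(Z,Y)$, replace $Z$ by the projection of $Y$, and then $Y$ by the projection of the new $Z$. Neither step decreases the correlation, and the resulting pair involves only $2p$ consecutive inputs. Thus $\omega_N=\omega$ for $N\ge2p$. Moreover $\omega<1$, because finitely many inputs are linearly independent. The lower bound then equals the upper bound of Lemma 2. $\square$
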